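# Semismooth Liftings of Strongly Convex $C^{1,1}$ Functions and the Moreau-Yosida Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that every strongly convex function on $\mathbb R^n$ with a Lipschitz gradient is obtained by minimizing out $O(n)$ variables from a convex function whose gradient and proximal mapping are strongly semismooth everywhere. For each $\beta\in(0,1)$, the larger function can instead be chosen with a locally $C^{1,\beta}$ proximal mapping, but in general this mapping cannot be both differentiable and strongly semismooth everywhere. We deduce that restricting a finite convex function to a subspace can turn a strongly semismooth proximal mapping into a nowhere semismooth one.

**Keywords:** Semismooth, Partial Minimization, Moreau-Yosida Regularization

## 1 Introduction

This paper asks whether semismoothness can be created by adding variables to a convex problem. Let $|\cdot|$ be the Euclidean norm, let $f$ be a closed proper convex function on $\mathbb R^n$, and let $\varepsilon>0$. We write $x(u)$ for the minimizer in the Moreau-Yosida regularization

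$$\hat f_\varepsilon(u):=\min_x\Big\{f(x)+\frac\varepsilon2|x-u|^2\Big\}.\tag{1.1}$$

When $\varepsilon=1$, we write $\hat f$ for the regularization and $P_f$ for the proximal mapping $x(\cdot)$. Thus $\nabla\hat f=I-P_f=P_{f^*}$, where $f^*$ is the conjugate of $f$.

Newton methods based on (1.1) rely on the semismoothness of $x(\cdot)$ [9]. This property holds for semialgebraic $f$ [2] and fails in general [18]. Meng, Sun, and Zhao [12] added one variable and proved that $x(\cdot)$ inherits (strong) semismoothness from the metric projector over the epigraph of $f$, provided that $x(u)$ is interior to the domain of $f$. See [8, 10] for later developments. In this sense, the epigraphical reformulation is never more regular than the original problem.

We consider arbitrary convex reformulations. A *lifting* of a finite convex function $f$, with $m$ additional variables, is a closed proper convex function $F$ on $\mathbb R^n\times\mathbb R^m$ such that

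$$f(x)=\min_y F(x,y)\quad\forall\,x\in\mathbb R^n,\tag{1.2}$$

the minimum being attained. Which functions have a lifting with a semismooth proximal mapping?

We answer this question for the class $\mathcal F_n$ of strongly convex functions on $\mathbb R^n$ with a globally Lipschitz gradient. This class is closed under conjugation. It also exhibits every irregularity that (1.1) can have: for any $f$ in (1.1), the mapping $u\mapsto u+x(u)$ is the gradient of a member of $\mathcal F_n$. The answer has three parts.

(a) Every $f\in\mathcal F_n$ has a lifting for which $P_F$ is strongly semismooth everywhere.

(b) For every $\beta\in(0,1)$, every $f\in\mathcal F_n$ has a lifting for which $P_F$ is differentiable and $\beta$-order semismooth everywhere.

(c) Some $f\in\mathcal F_n$ has no lifting for which $P_F$ is differentiable and strongly semismooth everywhere.

The closest earlier results known to us concern the loss of regularity under projections and sections. Kiselman [11] showed that a plane shadow of a convex body in $\mathbb R^3$ has a twice differentiable boundary if the body is $C^{2,1}$, but need not be $C^2$ even if the body is $C^\infty$. Sedykh [17] found a $C^\infty$ convex body in higher dimension with a shadow whose boundary is not twice differentiable. Chen, Ma, and Sun [3] constructed, for each $p>0$, a slice of the positive semidefinite cone whose projector is not $p$-order semismooth. Those projectors are still semismooth by [2]. In these constructions the irregular object is specially designed, whereas in (a) and (b) it is any prescribed member of $\mathcal F_n$. Without joint convexity, representations by smooth families of functions are classical [16, Theorem 10.33].

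Section 2 collects some tools. We prove (a) in Section 3, and (b) and (c) in Section 4. Section 5 returns to the Moreau-Yosida regularization, and Section 6 concludes the paper.

## 2 Strong Semismoothness and Regularized Maxima

We denote derivatives by $J,J^2,\dots$ and Clarke's generalized Jacobian [4] by $\partial$. We put $t_\pm:=\max\{\pm t,0\}$. The notation $a\lesssim b$ means $a\le Cb$ for a constant $C$, and $a\approx b$ means $a\lesssim b\lesssim a$.

**Definition 2.1.** A locally Lipschitz mapping $\Phi$ is *G-semismooth* at $\bar z$ if
$$\Phi(z)-\Phi(\bar z)-V(z-\bar z)=o(|z-\bar z|)\quad\text{as } z\to\bar z,\ V\in\partial\Phi(z).$$
It is *semismooth* at $\bar z$ if it is also directionally differentiable there. If, moreover, the remainder is $O(|z-\bar z|^{1+\beta})$, then $\Phi$ is *$\beta$-order semismooth* at $\bar z$. The case $\beta=1$ is called *strong* semismoothness (cf. [12, 14]).

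Locally $C^{1,\beta}$ mappings are $\beta$-order semismooth, and strong semismoothness is preserved by composition [6]. The next result is contained in [12, Lemma 2.2 and Theorem 2.2].

**Theorem 2.1.** *Let $\Phi$ be a homeomorphism of $\mathbb R^n$ such that $\Phi$ and $\Phi^{-1}$ are locally Lipschitz. Then $\Phi$ is differentiable (G-semismooth, strongly semismooth) at $z$ if and only if $\Phi^{-1}$ has the same property at $\Phi(z)$.*

We shall use the following form of a known criterion (cf. [14, 20]).

**Lemma 2.1.** *Let $\Phi$ be locally Lipschitz, and suppose that*
$$|\Phi(z)-\Phi(\bar z)-J\Phi(z)(z-\bar z)|\lesssim|z-\bar z|^2$$
*for almost all $z$ near $\bar z$. Then $\Phi$ is strongly semismooth at $\bar z$, and*
$$\Phi(\bar z+h)=\Phi(\bar z)+\Phi'(\bar z;h)+O(|h|^2).\tag{2.1}$$

**Proof.** Null sets may be ignored in computing $\partial\Phi(z)h$ [4, Proposition 2.6.4], so the estimate holds for all $V\in\partial\Phi(z)$. Hence $t\mapsto[\Phi(\bar z+th)-\Phi(\bar z)]/t$ has a bounded derivative for almost all small $t>0$, uniformly in unit vectors $h$. This gives directional differentiability and (2.1). □

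In particular, a continuous selection of finitely many $C^2$ mappings is strongly semismooth.

Next we smooth a supremum by an implicit equation, a device familiar from renorming theory [5]. Let $\{E_i\}$ be countably many finite convex functions with a finite supremum, and let $c_i>0$. Their *regularized maximum with widths $c_i$* is

$$G(z):=\inf\Big\{\theta\ \Big|\ \sum_i\Big(\frac{E_i(z)-\theta}{c_i}\Big)_+^4\le1\Big\}.\tag{2.2}$$

**Lemma 2.2.** *(i) $G$ is convex, and $\sup_i(E_i-c_i)\le G\le\sup_iE_i$.*

*(ii) Suppose that all terms in (2.2) outside a finite index set $I_0$ vanish near $(z_0,G(z_0))$. Suppose that the $E_i$, $i\in I_0$, are $C^3$ near $z_0$, and that for some affine function $\ell$, norm $\|\cdot\|$, and $\kappa>0$,*
$$c_i\approx\kappa,\qquad |J^j(E_i-\ell)(z_0)[h,\dots,h]|\lesssim\kappa\|h\|^j\qquad(i\in I_0,\ j=1,2,3).$$
*Then $G$ is $C^3$ near $z_0$, and $G-\ell$ satisfies the same derivative bounds, with constants depending only on the given ones and on $|I_0|$. Moreover, $\nabla^2G(z_0)$ dominates a convex combination of the $\nabla^2E_i(z_0)$, $i\in I_0$.*

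**Proof.** (i) The pairs $(z,\theta)$ admitted in (2.2) form a convex set. The sum vanishes if $\theta\ge\sup_iE_i(z)$, and exceeds $1$ if $\theta<E_i(z)-c_i$ for some $i$.

(ii) We may assume that $\ell=0$ and $\kappa=1$. By continuity, the sum equals $1$ along the graph of $G$ near $z_0$. So every quotient in it is at most $1$, and one of them is at least $|I_0|^{-1/4}$. Thus the derivatives of the sum up to order three are bounded at $(z_0,G(z_0))$, and its $\theta$-derivative is bounded away from zero. The implicit function theorem gives the bounds. The last assertion follows by differentiating the equation twice and using the convexity of $t_+^4$. □

## 3 Liftings with Strongly Semismooth Gradients

Fix $f\in\mathcal F_n$, with modulus of strong convexity $\mu$, and put $\ell_a(x):=f(a)+\langle\nabla f(a),x-a\rangle$. Then
$$\tfrac\mu2|x-a|^2\le f(x)-\ell_a(x)\lesssim|x-a|^2.$$

By Assouad's theorem [1], the real line with the metric $|a-b|^{1/8}$ has a bi-Lipschitz embedding into some $\mathbb R^k$. Applying it to each coordinate, we get $\gamma:\mathbb R^n\to\mathbb R^{kn}$ with

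$$|\gamma(a)-\gamma(b)|^8\approx|a-b|.\tag{3.1}$$

For $z=(x,y,r)\in\mathbb R^n\times\mathbb R^{kn}\times\mathbb R$, set
$$s:=r-|y|^2,\qquad d:=s^4+|y-\gamma(x)|^8,\qquad\Gamma:=\{z\mid d=0\}.$$

Our lifting will equal $f$ exactly on $\Gamma$. Along $\Gamma$, increments of $x$ are negligible compared with those of $y$, as in Whitney's example of a function that is nonconstant on a critical arc [21]. This hides the irregularity of $\nabla f$ in a thin region. Outside that region we cover $f$ by a regular function, whose convexity comes from the curvature of the paraboloid $s=0$.

For $h=(h_x,h_y,h_r)$, let $\|h\|_z:=|h_x|+d^{3/4}|(h_y,h_r)|$.

**Lemma 3.1.** *There are convex functions $\widetilde G_0,\widetilde G_1$, of class $C^3$ off $\Gamma$, such that $\widetilde G_0-f\approx\widetilde G_1-\widetilde G_0\approx d^2$ everywhere. On bounded subsets of the complement of $\Gamma$, both functions satisfy*

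$$|\langle\nabla G(z)-(\nabla f(x),0,0),h\rangle|\lesssim d\|h\|_z,\qquad|\nabla^2G(z)[h,h']|\lesssim\|h\|_z\|h'\|_z.\tag{3.2}$$

**Proof.** The function $s+|y-\gamma(a)|^2$ is affine in $(y,r)$, so
$$d_a:=(s+|y-\gamma(a)|^2)^4+|y-\gamma(a)|^8$$
is convex. By (3.1), $d_a\lesssim d+|x-a|$ and $d\lesssim d_a+|x-a|$. For small $\eta>0$, let $G_\eta$ be the regularized maximum, with widths $\eta t^2$, of
$$E_{a,t}:=\ell_a(x)+\eta(td_a-t^2),\qquad t\in2^{\mathbb Z},\quad a\in\eta t\,\mathbb Z^n.$$
Young's inequality gives, with $C$ independent of small $\eta$,

$$E_{a,t}-f\le-\tfrac\mu4|x-a|^2+\eta(Ctd-t^2/2).\tag{3.3}$$

Hence $G_\eta-f\lesssim\eta d^2$.

If $d>0$, take $t$ within a factor two of a small fixed multiple of $d$, and take $a$ nearest to $x$. Then $d_a\ge4t$ and $f-\ell_a\le\eta t^2$, so $E_{a,t}-\eta t^2\ge f+\eta t^2$. If $d=0$, letting $t\to0$ gives $G_\eta\ge f$. Thus $G_\eta-f\approx\eta d^2$, uniformly in small $\eta$. We take $\widetilde G_i:=G_{\eta_i}$ with $\eta_1$ and $\eta_0/\eta_1$ small.

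Let $z\notin\Gamma$. By (3.3) and the lower bound on $G_\eta$, only terms with $t\approx d$ and $|x-a|\lesssim d$ contribute near $(z,G_\eta(z))$. For fixed $\eta$, their number is bounded. For these terms, $|\nabla f(a)-\nabla f(x)|\lesssim d$, and $|J^jd_a|\lesssim d^{1-j/4}$ on bounded sets. Lemma 2.2, with $\ell=\ell_x$, $\kappa=d^2$, and the norm $\|\cdot\|_z/d$, now gives (3.2). □

Let $\delta:=\operatorname{dist}(y,\gamma(\mathbb R^n))$.

**Lemma 3.2.** *There are $C^3$ mappings $b(y)$ and $A(x,y)$, with $A$ affine in $x$, such that $b(\gamma(a))=a$ and $A(\cdot,\gamma(a))=\ell_a$. With $\xi:=x-b(y)$, they satisfy*

$$|b(y)-a|\lesssim|y-\gamma(a)|^8,\qquad d\approx|\xi|+\delta^8+s^4,\qquad0\le f-A\lesssim|\xi|^2+\delta^{16},\tag{3.4}$$

*and, for $j=1,2,3$,*

$$|J^jb|+|J_y^j\nabla_xA|\lesssim\delta^{8-j},\qquad|J_y^jA|\lesssim\delta^{8-j}(|\xi|+\delta^8).\tag{3.5}$$

**Proof.** Take a Whitney partition of unity $\{\varphi_i\}$ on the complement of the closed set $\gamma(\mathbb R^n)$ [19, Ch. VI]. It has bounded overlap and satisfies $|J^j\varphi_i|\lesssim\delta^{-j}$. There are points $a_i$ with $|y-\gamma(a_i)|\lesssim\delta$ on the support of $\varphi_i$. For $\delta>0$, put
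$$b:=\sum_i\varphi_i(y)a_i,\qquad A:=\sum_i\varphi_i(y)\ell_{a_i}(x).$$
If $y$ lies in the supports of $\varphi_i$ and $\varphi_l$, then (3.1) gives
$$|a_i-a_l|+|\nabla f(a_i)-\nabla f(a_l)|\lesssim\delta^8,\qquad|\ell_{a_i}(x)-\ell_{a_l}(x)|\lesssim\delta^8(|\xi|+\delta^8).$$
It also gives $|a_i-a|\lesssim|y-\gamma(a)|^8\lesssim|a_i-a|+\delta^8$ for every $a$. These estimates imply (3.4) and, since $\sum_iJ^j\varphi_i=0$, also (3.5).

Finally, $b(y)-a$ and the coefficients of $A(\cdot,y)-\ell_a$ are locally $O(|y-\gamma(a)|^8)$. Together with (3.5), this shows that $b$ and $A$ are $C^3$ across $\{\delta=0\}$. □

The next function is homogeneous of degree two near the origin, except in the region $|\xi|<s^2$, $s>0$.

**Lemma 3.3.** *For each $M>0$ there is a constant $C_M$ with the following property. For each $\Lambda\ge1$ there is a convex function $\Psi\ge0$ on $\mathbb R^n\times\mathbb R$, with $\Psi(0,0)=0$, whose gradient $\nabla\Psi(\xi,s)=:(v,-\omega)$ is $C_M$-Lipschitz, and such that*

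*(i) $\omega\ge\Lambda|v|^{7/4}$ everywhere;*

*(ii) $\Psi\ge M|\xi|^2+s_-^2$ whenever $s\le|\xi|^{1/2}$ and $(\xi,s)$ is sufficiently small; and*

*(iii) $\nabla\Psi$ is strongly semismooth at the origin and wherever $\Psi>0$.*

**Proof.** Let $\rho\ge s_-$ be the root of $\rho^5(\rho+s)=|\xi|^6$, and put
$$Q(\xi,s):=M|\xi|^2+\rho^2.$$
The function $\rho$ is positively homogeneous. It is convex because the geometric mean $\rho^{5/6}(\rho+s)^{1/6}$ is concave. Off the ray $\mathcal R:=\{\xi=0,\ s\ge0\}$ it is positive and smooth, with
$$e:=-\rho_s=\frac{\rho}{6\rho+5s}>0.$$
So $\nabla^2Q$ is positive definite off $\mathcal R$.

Near $\mathcal R\setminus\{0\}$, the quotient $\rho^2/s^2$ is a power series in $|\xi/s|^{6/5}$ starting with $|\xi/s|^{12/5}$. Hence $Q$ is $C^2$ off the origin. By homogeneity, $\nabla Q$ is Lipschitz with some constant $C_M$, and by symmetry $|\nabla_\xi Q|\le C_M|\xi|$. Differentiating, and using $|\xi|^6\le\rho^6/e$, we find that off $\mathcal R$,

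$$-Q_s=2\rho e\ge2|\xi|e^{7/6},\qquad Q_{ss}=(14-12e)e^2\le14e^2.\tag{3.6}$$

Let $K:=\{(v,-\omega)\mid\omega\ge\Lambda|v|^{7/4}\}$, and for $\zeta=(\xi,s)$ define

$$\Psi(\zeta):=\max_{\pi\in K}\{\langle\pi,\zeta\rangle-Q^*(\pi)\}.\tag{3.7}$$

Since $Q^*$ is strongly convex with modulus $1/C_M$, the maximizer $\pi=\nabla\Psi(\zeta)$ is $C_M$-Lipschitz in $\zeta$, and (i) holds. Also $0\le\Psi\le Q$, with $\Psi=Q$ wherever $\nabla Q\in K$.

Suppose that $\zeta\ne0$ is small and $s\le|\xi|^{1/2}$. If $s\le\rho$, then $e\ge1/11$. Otherwise $|\xi|^6\le2\rho^5s$, so $e\ge\rho/(11s)\gtrsim|\xi|^{3/5}$. In both cases (3.6) gives $-Q_s\gtrsim|\xi|^{17/10}$. As $17/10<7/4$, we get $\nabla Q(\zeta)\in K$ and $\Psi(\zeta)=Q(\zeta)$. This proves (ii).

The point $\nabla Q(0,-1)$ is interior to $K$. So the optimality condition for (3.7) provides $\zeta'=(\xi',s')$ with
$$\pi=\nabla Q(\zeta'),\qquad\zeta-\zeta'\in N_K(\pi),$$
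where $N_K$ is the normal cone. Let $\zeta\notin\mathcal R$. Since $N_K(0)=\mathcal R$, we have $\pi\ne0$ and $\zeta'\notin\mathcal R$. Near $\pi$, the function $Q^*$ is then smooth with a positive definite Hessian, and the boundary of $K$, if present, is smooth. By the implicit function theorem, $\nabla\Psi$ is locally a continuous selection of at most two smooth mappings, corresponding to an inactive and an active constraint. So $\nabla\Psi$ is strongly semismooth off $\mathcal R$.

It remains to apply Lemma 2.1 at the origin. Where $s<|\xi|^{1/2}$, we have $\Psi=Q$, and the remainder vanishes by homogeneity. Let $s>|\xi|^{1/2}>0$, and suppose that $\nabla^2\Psi(\zeta)$ exists. Since $\nabla\Psi(0,s)=0$, we have $|\nabla\Psi(\zeta)|\lesssim|\xi|\le s^2$.

We claim that $e(\zeta')\lesssim s$. If $\zeta'=\zeta$, then $e\le\rho/s\le|\xi|/s\le s$. Otherwise $\pi$ is a nonzero boundary point of $K$, so $\xi'\ne0$ and
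$$2|\xi'|e(\zeta')^{7/6}\le\omega=\Lambda|v|^{7/4}\le\Lambda C_M|\xi'||v|^{3/4}.$$
Thus $e(\zeta')\lesssim|v|^{9/14}\lesssim s^{9/7}$, which proves the claim.

By (3.7), the function $h\mapsto\Psi(\zeta+h)-Q(\zeta'+h)$ is maximal at $h=0$. Hence $\Psi_{ss}(\zeta)\le Q_{ss}(\zeta')\lesssim s^2$. Since $\nabla^2\Psi(\zeta)$ is bounded and positive semidefinite, its last column is $O(s)$. Therefore $\nabla^2\Psi(\zeta)\zeta=O(s^2)$, and (iii) follows. □

We now fix the constants. Choose $c_0>0$ and $C_1$ so that
$$\widetilde G_0-f\ge c_0(|\xi|^2+d^2),\qquad\widetilde G_1-A\le C_1(|\xi|^2+\delta^{16}+s^8).$$
Put $M:=C_1+1$, and define
$$G_i:=\widetilde G_i+(\Lambda s_-)^8\quad(i=0,1),\qquad B:=A+c_0|\xi|^2+\Psi(\xi,s).$$
The functions $G_i$ are convex and still satisfy (3.2). Since $\Psi\ge0$, we also have

$$|\nabla\Psi|^2\le2C_M\Psi.\tag{3.8}$$

**Proposition 3.1.** *If $\Lambda$ is large enough, then $B$ is locally convex on the open set $\{B>G_0\}$.*

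**Proof.** All constants in this proof are independent of $\Lambda$. On the given set,

$$\Psi>c_0d^2+(\Lambda s_-)^8.\tag{3.9}$$

By (3.4) and (3.8), $|\xi|+\delta^8+|v|\lesssim\Psi^{1/2}$.

Convexity and $\Psi(0,0)=0$ give $\Psi\le|v||\xi|+\omega s_-$. If $|v||\xi|\ge\Psi/2$, then $|v|\gtrsim\Psi^{1/2}$, and Lemma 3.3(i) yields
$$\omega\gtrsim\Lambda\Psi^{7/8}.$$
Otherwise $\omega s_-\ge\Psi/2$, and (3.9) yields the same estimate.

Put $h_\xi:=h_x-Jb(y)h_y$. The second derivative of $s$ in the direction $h$ is $-2|h_y|^2$. By the chain rule, the convexity of $\Psi$, and (3.5), we have almost everywhere
$$\begin{aligned}\nabla^2B[h,h]&\ge2c_0|h_\xi|^2+2\omega|h_y|^2-C\delta^7|h_\xi||h_y|-C\delta^6(|\xi|+\delta^8+|v|)|h_y|^2\\&\ge(2\omega-C'\Psi^{7/8})|h_y|^2.\end{aligned}$$
This is nonnegative for large $\Lambda$. Since $\nabla B$ is locally Lipschitz, the result follows. □

**Theorem 3.1.** *There is an absolute constant $k$ such that every $f\in\mathcal F_n$ has a finite lifting $F$, with $kn+1$ additional variables, for which $\nabla F$ and $P_F$ are locally Lipschitz and strongly semismooth everywhere. The minimizer in (1.2) is unique, and $F^*$ is finite.*

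**Proof.** Fix $\Lambda$ as in Proposition 3.1. Let $\vartheta$ be a smooth convex function with $\vartheta(\tau)=1/2$ for $\tau\le1/4$ and $\vartheta(\tau)=\tau$ for $\tau\ge3/4$. Put $F:=f$ on $\Gamma$, and off $\Gamma$ put
$$p:=G_1-G_0\approx d^2,\qquad\tau:=(B-G_0)/p,\qquad F:=G_0+p\,\vartheta(\tau).$$
Then $F\ge f+c_0d^2$, so (1.2) holds with a unique minimizer. Since $|z|\lesssim1+|x|+d$, the function $F$ grows at least quadratically, and $F^*$ is finite.

*Step 1: behavior off $\Gamma$.* As a function of $(G_0,G_1,B)$, the expression for $F$ is smooth and convex. Its partial derivatives are
$$\lambda_0=1-\vartheta-(1-\tau)\vartheta',\qquad\lambda_1=\vartheta-\tau\vartheta',\qquad\lambda_2=\vartheta'.$$
They are nonnegative and sum to one. Near a point with $\tau\le0$, we have $F=(G_0+G_1)/2$. Near a point with $\tau>0$, the function $B$ is convex, and $\nabla B$ is strongly semismooth by (3.9) and Lemma 3.3(iii).

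Thus, off $\Gamma$, the function $F$ is locally convex and has a strongly semismooth gradient. With $\nu:=\nabla(B-G_0)-\tau\nabla p$, we have
$$\nabla F=\lambda_0\nabla G_0+\lambda_1\nabla G_1+\lambda_2\nabla B$$
and, almost everywhere,

$$\nabla^2F=\lambda_0\nabla^2G_0+\lambda_1\nabla^2G_1+\lambda_2\nabla^2B+\frac{\vartheta''(\tau)}p\,\nu\nu^T.\tag{3.10}$$

*Step 2: convexity and Lipschitz continuity of $\nabla F$.* We work on a bounded set. Where $\tau\le3/4$, we have $B\le G_1$, and so

$$\Psi\le C_1|\xi|^2+C(\delta^{16}+s^8)\lesssim d^2.\tag{3.11}$$

At such points $|v|+\omega\lesssim d$ by (3.8). Also, $|\nabla_xA-\nabla f(x)|\lesssim d$ by the definition of $A$. Hence (3.2) and (3.5) give

$$|\langle\nabla B-(\nabla f(x),0,0),h\rangle|+|\langle\nu,h\rangle|\lesssim d\|h\|_z+\omega|\langle\nabla s,h\rangle|.\tag{3.12}$$

In particular, $|\nu|\lesssim d$ wherever $\vartheta''(\tau)\neq0$, so (3.10) is bounded.

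Let $\bar z=(\bar x,\bar y,\bar r)\in\Gamma$, and put $\bar g:=(\nabla f(\bar x),0,0)$ and $\Delta:=z-\bar z$. We have $d\lesssim|\Delta|$. Each of $G_0,G_1,B$, and hence $F$, differs from $\ell_{\bar x}(x)$ by $O(|\Delta|^2)$, and their gradients tend to $\bar g$ as $z\to\bar z$. So $F$ is $C^1$ everywhere.

Since $\gamma$ is injective and $\Gamma\subset\{s=0\}$, every line meets $\Gamma$ in at most two points. Restricting $F$ to lines, we conclude that $F$ is convex and that $\nabla F$ is locally Lipschitz.

*Step 3: strong semismoothness at $\bar z$.* We verify the hypothesis of Lemma 2.1. By Lemmas 3.2 and 3.3, $\nabla B$ is strongly semismooth at $\bar z$, with $\nabla B(\bar z)=\bar g$. This settles the points with $\tau>3/4$, near which $F=B$.

Let $\tau\le3/4$ and let $\Delta$ be small. Note that $\delta+|s|\lesssim|\Delta|$. Either $|\xi|<s^2$, or Lemma 3.3(ii) applies. In the latter case, (3.11) and $M=C_1+1$ give $|\xi|^2\lesssim\delta^{16}+s^8$. In both cases, (3.4) implies
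$$d+|\Delta_x|+\|\Delta\|_z\lesssim|\Delta|^2.$$
By (3.2) and (3.12), the vectors $\nabla G_i(z)-\bar g$, $\nabla^2G_i(z)\Delta$, and $\nabla B(z)-\bar g$ are $O(|\Delta|^2)$. So is $\nabla^2B(z)\Delta$, by the strong semismoothness of $\nabla B$ at $\bar z$.

Only the last term of (3.10) remains. We have $\omega|s|\lesssim d^2$. Indeed, if $s\ge0$, convexity gives $\omega s\le\langle v,\xi\rangle-\Psi\lesssim d^2$. If $s<0$, Lemma 3.3(ii) and (3.11) give $|s|\lesssim d$. Since $\langle\nabla s(z),\Delta\rangle=s+O(|\Delta|^2)$, we obtain from (3.12)
$$\frac{|\nu|\,|\langle\nu,\Delta\rangle|}{p}\lesssim\|\Delta\|_z+\frac{\omega(|s|+|\Delta|^2)}d\lesssim|\Delta|^2.$$
Hence $\nabla F$ is strongly semismooth at $\bar z$. Theorem 2.1 transfers the property to $P_F=(I+\nabla F)^{-1}$. □

## 4 Liftings with Differentiable Proximal Mappings

We now seek a lifting with a differentiable proximal mapping. In place of (3.1), we use spirals of rapidly increasing frequency, an idea borrowed from Nash [13].

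Fix $\beta\in(0,1)$, and put
$$\alpha:=\frac{1-\beta}9,\qquad\sigma:=\frac13-2\alpha,\qquad r_j:=2^{-(1+\alpha)^j}\quad(j\ge1).$$
Let $N$ be the least integer with $(1+\alpha)^{N-1}\ge3/(2\alpha)$. Let
$$S(x):=(\cos x_1,\sin x_1,\dots,\cos x_n,\sin x_n),$$
and let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $i=1,\dots,N$ and $t\ge0$, define
$$\gamma_i(x,t):=\sum_{j\equiv i}\chi(t/r_j)\,r_j^{2\alpha}S(x/r_j),\qquad L_i(t):=t^{2/3}+\sum_{j\equiv i}r_j^{2\alpha}\min\{(t/r_j)^\alpha,(t/r_j)^{2-\alpha}\},$$
where the congruences are modulo $N$.

For $w=(w_1,\dots,w_N)\in(\mathbb R^{2n})^N$ and $t>0$, let
$$\|w\|_t:=t^{-2}\Big(\sum_iL_i(t)^2|w_i|^2\Big)^{1/2}.$$
The definition of $L_i$ gives

$$\lambda^{\alpha-2}\|w\|_t\le\|w\|_{\lambda t}\le\lambda^{-\alpha}\|w\|_t\quad\forall\,\lambda\ge1.\tag{4.1}$$

**Lemma 4.1.** *(i) For $t>0$, every partial derivative of $\gamma_i$ of order $l\in\{1,2,3\}$, except the first derivatives in $x$, is $O(L_i(t)t^{-l})$.*

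*(ii) For every small $t>0$ there is an index $i$ such that*
$$L_i(t)\lesssim t^{2/3},\qquad|J_x\gamma_i(x,t)h|\gtrsim t^{-1/3-\sigma}|h|\quad\forall\,x,h.$$

**Proof.** (i) Such a derivative of the $j$th term is $O(r_j^{2\alpha}(t/r_j)^lt^{-l})$ and vanishes for $t>2r_j$. If it involves $t$, it also vanishes for $t<r_j$. It remains to sum over $j$.

(ii) Choose $j$ with $r_{j+1}<t^{2/3}\le r_j$, and let $i\equiv j$. Then $r_{j+N}\le t^{1/\alpha}<t/2$. So the terms after the $j$th vanish in $\gamma_i$ and contribute $O(t)$ to $L_i$. The other terms of the series for $L_i$ contribute $O(t^{2-\alpha}r_j^{3\alpha-2})=O(t^{2/3})$.

Each $JS(x)$ is an isometry, and $r_j/r_{j-1}\to0$. Hence the $j$th term dominates $J_x\gamma_i$ for small $t$. Its size is
$$r_j^{2\alpha-1}\ge t^{-\frac23\cdot\frac{1-2\alpha}{1+\alpha}}\ge t^{-1/3-\sigma}.\qquad\square$$

**Lemma 4.2.** *There is a convex function $\Theta$, with $\Theta(0)=0$, that is positive and $C^3$ off the origin and has the following property. For $w\ne0$ and $t:=\Theta(w)^{1/2}$,*
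$$\|w\|_t\approx1,\qquad\nabla^2\Theta(w)[h,h]\gtrsim t^2\|h\|_t^2,\qquad|J^l\Theta(w)[h,\dots,h]|\lesssim t^2\|h\|_t^l\quad(l=1,2,3).$$

**Proof.** Fix $q>1$ with $q(2-\alpha)<2$. Let $\Theta$ be the regularized maximum, with widths $\tau^2$, of
$$E_\tau(w):=\tau^2(\|w\|_\tau^q-1),\qquad\tau\in2^{\mathbb Z}.$$
Clearly $\Theta(0)=0$. For $w\ne0$, define $t_0$ by $\|w\|_{t_0}=1$. By (4.1), $E_\tau\le0$ for $\tau\ge t_0$, and
$$E_\tau\le t_0^2(\tau/t_0)^{2-q(2-\alpha)}\quad\text{for }\tau\le t_0.$$
Also, $E_\tau\ge2\tau^2$ when $\tau/t_0$ is below a fixed constant. Thus $\Theta(w)\approx t_0^2$, and only terms with $\tau\approx t_0$ contribute near $(w,\Theta(w))$. For these terms $\|w\|_\tau\approx1$, so they obey the asserted upper and lower bounds. Lemma 2.2 completes the proof. □

**Theorem 4.1.** *Let $\beta\in(0,1)$. Every $f\in\mathcal F_n$ has a lifting $F$, with*
$$2nN=O\Big(\frac n{1-\beta}\log\frac2{1-\beta}\Big)$$
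*additional variables, for which $P_F$ is locally $C^{1,\beta}$ on the whole space. The minimizer in (1.2) is unique, and $F^*$ is finite.*

**Proof.** *Step 1: a saddle function.* Let $f_t(x):=\int f(x+ta)\varphi(a)\,da$, where $\varphi$ is a smooth even probability density with compact support. For $t>0$ we have $\nabla^2f_t\succeq\mu I$ and $\partial_tf_t=O(t)$. The derivatives of order $l=2,3$ in $(x,t)$ are $O(t^{2-l})$. With $t=\Theta(w)^{1/2}$, define
$$H(x,w):=f_t(x)-\eta\sum_i\langle w_i,\gamma_i(x,t)\rangle-\kappa\,\Theta(w).$$

For $w\ne0$ and $h=(h_x,h_w)$, put $\|h\|:=|h_x|/t+\|h_w\|_t$. Note that $|w_i|\lesssim t^2/L_i(t)$. By Lemmas 4.1(i) and 4.2, we can choose first $\eta>0$ small and then $\kappa$ large so that

$$\nabla^2_{xx}H\succeq\tfrac\mu2I,\qquad-\nabla^2_{ww}H[h_w,h_w]\ge t^2\|h_w\|_t^2.\tag{4.2}$$

With $D:=(J_x\gamma_i(x,t))_{i=1}^N$, the same lemmas give

$$\begin{aligned}\nabla^2H[h,h']&=-\eta\langle h_w,Dh'_x\rangle-\eta\langle h'_w,Dh_x\rangle+O(t^2\|h\|\|h'\|),\\J^3H[h,h',h'']&=O(t^2\|h\|\|h'\|\|h''\|).\end{aligned}\tag{4.3}$$

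As $w\to0$, we have $|w|\lesssim t^{4/3}$, $|D|\lesssim1/t$, and $L_i(t)\to0$. Hence $\nabla_xH\to\nabla f(x)$ and $\nabla_{w_i}H\to-\eta\gamma_i(x,0)$, uniformly in $x$. So $H$ is $C^1$ everywhere, strongly convex in $x$, and concave in $w$.

Define
$$F(x,y):=\sup_w\{\langle w,y\rangle+H(x,w)\}.$$
This function is closed and convex. We have $F(x,y)\ge H(x,0)=f(x)$, with equality exactly when $y=-\nabla_wH(x,0)$. Moreover, $F^*(v,w)=\sup_x\{\langle v,x\rangle-H(x,w)\}$ is finite.

The mapping $T:=(\nabla_xH,-\nabla_wH)$ is continuous and monotone, so $R:=(I+T)^{-1}$ is everywhere defined and nonexpansive. If $T(x,w)=(v,y)$, then $(v,w)$ is a subgradient of $F$ at $(x,y)$. Consequently,
$$R(u,z)=(x,w)\quad\Longrightarrow\quad P_F(u,z)=(x,z-w).$$
It therefore suffices to show that $R$ is locally $C^{1,\beta}$.

*Step 2: the derivative of $R$.* Let $t>0$ be small, and let $g:=(I+JT)h$. By (4.2),
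$$t^2\|h\|^2\lesssim\langle g,h\rangle\le|g||h|.$$
Since every $L_i(t)\ge t^{2/3}$, we have $|h_w|\le t^{4/3}\|h\|$. For the index $i$ of Lemma 4.1(ii), the $w_i$-component of $g$ equals $\eta J_x\gamma_ih_x+O(t^{2/3}\|h\|)$ by (4.3). Thus
$$|h_x|\lesssim t^{1/3+\sigma}(|g|+t^{2/3}\|h\|),$$
and so $|h|\lesssim t^{2\sigma}|g|+t^{1+\sigma}\|h\|$. Combining these inequalities, we get

$$\|h\|\lesssim t^{\sigma-1}|g|,\qquad|h|\lesssim t^{2\sigma}|g|.\tag{4.4}$$

*Step 3: Hölder continuity.* Regard $t$ as a continuous function of $(u,z)$ through $R$. The mapping $R$ is $C^2$ where $t>0$. With $\Sigma:=\operatorname{diag}(I,-I)$, we have $T=\Sigma\nabla H$ and $(JR)^T=\Sigma\,JR\,\Sigma$. Hence
$$\langle g'',J^2R[g,g']\rangle=-J^3H[JR\,g,\ JR\,g',\ JR\,\Sigma g''].$$
For small $t>0$, (4.3) and (4.4) now yield
$$|\nabla t|\lesssim t^\sigma,\qquad|JR|\lesssim t^{2\sigma},\qquad|J^2R|\lesssim t^{3\sigma-1}.$$
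So $\psi:=t^{1-\sigma}$ is Lipschitz near each of its zeros. Moreover,
$$|JR|\lesssim\psi^{\beta'},\qquad|J^2R|\lesssim\psi^{\beta'-1},\qquad\text{where }\beta':=\frac{2\sigma}{1-\sigma}=\frac{1-6\alpha}{1+3\alpha}\ge\beta.$$

Extend $JR$ by zero to $\{\psi=0\}$, and consider two nearby points. If their distance is below a small multiple of the larger value of $\psi$, integrate the second bound along the segment joining them. Otherwise, use the first bound at both points. In either case we obtain a $\beta'$-Hölder estimate.

Finally, $\{\psi=0\}$ is the graph of $u\mapsto-\nabla_wH(P_f(u),0)$, which is a null set. The Lipschitz mapping $R$ thus has a derivative that agrees almost everywhere with a locally $\beta'$-Hölder function. Hence $R$ is locally $C^{1,\beta'}$. □

The next theorem shows that Theorems 3.1 and 4.1 cannot be merged. It is a counterpart of Kiselman's $C^{2,1}$ theorem [11] for any number of additional variables, and its proof adapts the idea of that result.

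**Theorem 4.2.** *Suppose that a finite convex function $f$ has a lifting $F$ for which $P_F$ is everywhere differentiable and strongly semismooth. Then $P_f$ is differentiable outside a meager set.*

**Proof.** We have $\hat f(u)=\min_y\hat F(u,y)$, and the set $W(u)$ of minimizers is nonempty. Let $W_j(u):=\{y\in W(u)\mid|y|\le j\}$. The domains of the $W_j$ are closed and cover $\mathbb R^n$, so their interiors have a dense union.

Each $W_j$ is upper semicontinuous with compact values. By Fort's theorem [7], it is lower semicontinuous on the interior of its domain outside a meager set. Thus, for every $u$ outside a meager set, there is $\bar y\in W(u)$ such that
$$\operatorname{dist}(\bar y,W(u+h))\to0\quad\text{as }h\to0.$$

The matrix $V:=\nabla^2\hat F(u,\bar y)$ is symmetric and positive semidefinite. So there is a matrix $Y$ with $V_{yu}+V_{yy}Y=0$. Put $z_h:=(u+h,\bar y+Yh)$. By (2.1), $\nabla_y\hat F(z_h)=O(|h|^2)$. Convexity in $y$ then gives
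$$0\le\hat F(z_h)-\hat f(u+h)\le|\nabla_y\hat F(z_h)|\,\operatorname{dist}(\bar y+Yh,W(u+h))=o(|h|^2).$$
Hence $\hat f$ has a quadratic expansion at $u$. Its second order difference quotients are convex and converge to a quadratic function, so their gradients converge locally uniformly [15, Theorem 25.7]. This means that $\nabla\hat f=I-P_f$ is differentiable at $u$. □

**Example 4.1.** Let $E\subset\mathbb R$ be a measurable set such that both $E$ and its complement meet every interval in positive measure. Define $f_0\in\mathcal F_n$ by
$$f_0(x):=\sum_i\phi(x_i),\qquad\phi'(t):=t+\int_0^t\mathbf 1_E.$$
Every $\partial(\nabla f_0)(x)$ contains both $I$ and $2I$, so $\nabla f_0$ is nowhere G-semismooth.

For each $j$, the open intervals of length below $1/j$ in which $E$ has relative measure above $1-1/j$ have a dense union. The same holds for the complement of $E$. At a point common to all these open dense sets, $\phi'$ is not differentiable.

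By Theorem 2.1, $P_{f_0}$ is nowhere G-semismooth and is differentiable only on a meager set. With Theorem 4.2, this proves statement (c). In particular, Theorem 4.1 fails for $\beta=1$, however many variables are added.

## 5 The Moreau-Yosida Regularization

Conjugation turns partial minimization into restriction to a subspace. This rules out a sum rule for the semismoothness of proximal mappings, even under the usual constraint qualifications.

**Corollary 5.1.** *For every $g\in\mathcal F_n$ there is a finite convex function $G$ on $\mathbb R^n\times\mathbb R^{kn+1}$ such that $G(\cdot,0)=g$ and $P_G$ is strongly semismooth everywhere. For $\beta\in(0,1)$, with $2nN$ in place of $kn+1$, one may instead require $P_G$ to be locally $C^{1,\beta}$.*

*In either case, for $g=f_0$, the sum of $G$ and the indicator function of $\mathbb R^n\times\{0\}$ has a nowhere G-semismooth proximal mapping.*

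**Proof.** Let $F$ be the lifting of $g^*$ given by Theorem 3.1 or Theorem 4.1, and put $G:=F^*$. Then $G(\cdot,0)=g^{**}=g$ and $P_G=I-P_F$. The proximal mapping of the sum is $(u,z)\mapsto(P_g(u),0)$, so Example 4.1 applies. □

The last result needs neither smoothness nor strong convexity of $f$.

**Corollary 5.2.** *Let $f$ be any closed proper convex function on $\mathbb R^n$, and let $\varepsilon>0$. There is a convex function $F$ on $\mathbb R^n\times\mathbb R^{kn+1}$, with an everywhere strongly semismooth gradient, such that for each $u$ the equation*

$$\nabla F(x+u,y)=(u,0)\tag{5.1}$$

*has exactly one solution $(x,y)$. Its first component is the minimizer $x(u)$ in (1.1).*

**Proof.** The function $g(u):=|u|^2-\hat f_\varepsilon(u)/\varepsilon$ has the strongly monotone Lipschitz gradient $u+x(u)$, so $g\in\mathcal F_n$. Let $F$ be the lifting of $g^*$ given by Theorem 3.1. Equation (5.1) says that $(x+u,y)$ minimizes $(p,y')\mapsto F(p,y')-\langle u,p\rangle$. The minimizer is unique, and its first component is $\nabla g(u)$. □

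The implicit function theorem in [12, Corollary 2.2] transfers semismoothness from an equation to its solution under Kummer's nonsingularity condition. Corollary 5.2 shows how much depends on that condition. Convexity, unique solvability, and strong semismoothness of the equation together exclude no proximal mapping as a component of the solution.

## 6 Conclusions

We showed that every strongly convex function with a Lipschitz gradient has a lifting with a strongly semismooth proximal mapping. If this mapping must also be differentiable, then every order of semismoothness below one can be attained, while order one in general cannot. Hence the transfer of semismoothness established in [12] for the epigraph has no analogue for general liftings or for restrictions to subspaces.

We have not determined the least number of additional variables. Our constructions also use both strong convexity and the Lipschitz continuity of the gradient, and we do not know whether every finite convex function has a lifting with a semismooth proximal mapping.
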